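# The Optimal Trade-off Between Redundancy and Server Computation in Distributed Learning under a Byzantine Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far coded distributed learning can be pushed in the model of Li, Xiao and Skoglund. A server stores its data on $N$ devices with redundancy $d$, and a random fraction $\alpha$ of the devices, redrawn in every iteration, is Byzantine. Their coded robust aggregation needs an honest majority. Without one, the server must compute some gradients of data subsets itself, and we determine how many. Let $\ell\ge2$ and $1-1/\ell<\alpha<1-1/(\ell+1)$. For an $L$-smooth loss with initial gap $\Delta$, finding an $\varepsilon$-stationary point takes

$$\Theta\!\left(\frac{L\Delta}{\varepsilon^2}\left(1+\frac{N}{d^{\ell/(\ell-1)}}\right)\right)$$

such computations. This holds in high dimension for every positive heterogeneity level and all small $\varepsilon$. For $\ell=2$, the lower bound requires $d\le c\sqrt N$ with $c>0$ depending on $\alpha$. The upper bound uses a covering design. The lower bound allows every allocation, every encoder and any number of iterations. It rests on a family of smooth functions that is as hard as the worst case, although its gradients take only three values at each point.

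## I. Introduction

In distributed learning (DL), a server that owns a large dataset hands the gradient computations to many devices. Some devices may be Byzantine and return arbitrary messages. Defenses fall into two categories.

The first category filters messages statistically. Robust aggregation rules [2] need an honest majority, and they leave an error that grows with data heterogeneity [3]. If the Byzantine devices change at random, the messages of each device can also be filtered over time [4]. Against a Byzantine majority, one can return a list of models [5], [6], or compare the messages with a small trusted dataset [7].

The second category uses redundancy. With $s$ Byzantine devices, DRACO recovers the exact gradient at redundancy $2s+1$ [8]. Hofmeister et al. [9] let the server compute a few subset gradients, which they call *local computations*. They show that redundancy $s+1$ is then necessary and sufficient. For fractional repetition with redundancy $s+u$, they also show that $\lfloor s/u\rfloor$ local computations are optimal; see [10] for other allocations. In these works the Byzantine set stays fixed while a gradient is being recovered.

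The CRA-DL method of Li, Xiao and Skoglund [1] combines the two categories by applying a robust rule to coded gradients; see also [11]. It assumes that the Byzantine set is redrawn at random in every iteration. It needs $\alpha<1/2$, and on heterogeneous data its error bound vanishes only if every device stores the whole dataset.

How far can this be improved in the same model? For $\alpha<1/2$, repeating each request and taking majority votes removes the error without any redundancy. For $\alpha\ge1/2$, the messages alone cannot identify the gradient. However, the server of [1] owns the data and can make local computations. We ask how many it needs, and how much redundancy reduces that number. With $K=L\Delta/\varepsilon^2$, the answer is as follows.

| Byzantine fraction | Local computations over the whole training |
|---|---|
| $\alpha<1/2$ | $0$ |
| $1/2<\alpha<2/3$ | $\Theta(KN/d^2)$, for $d\le c\sqrt N$ |
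| $2/3<\alpha<3/4$ | $\Theta(K(1+N/d^{3/2}))$ |
| $1-\frac1\ell<\alpha<1-\frac1{\ell+1}$, $\ell\ge3$ | $\Theta(K(1+N/d^{\ell/(\ell-1)}))$ |

We make three contributions.

1. We give a method with no solution error for every $\alpha<1$ and $d\ge1$. It attains the costs in the table within $O(K\log(NK))$ iterations (Theorem 1).
2. We prove matching lower bounds for the whole training process (Theorem 2). Neither approximate recovery nor reuse of earlier computations saves more than a constant factor.
3. For $1/2<\alpha<2/3$, we show that the bound persists when every subset loss is smooth and the server can also evaluate losses (Theorem 3).

These results relate to earlier work as follows.

1. The trade-off of [9] concerns one gradient and requires $d>\alpha N$. Ours concerns the whole training under redrawn identities and starts at $d=1$. We borrow dispute resolution and symmetrizing attacks from [9], and filtering over time from [4].
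2. The bound $\Omega(K)$ for a single machine is due to Carmon et al. [12]. Their randomly rotated functions have a continuum of possible gradients at a point, whereas our attacks need a bounded number. The family of Chewi et al. [13] has two values per point and gives $\Omega(\sqrt K)$ for randomized methods. Ours has three values and gives $\Omega(K)$. It builds on the valley constructions of [14], [15], with a new nesting of valleys.
3. We also use three standard tools: the splitting argument behind Bondy's theorem [16], the deletion method [17], and finely layered functions from the calculus of variations [18].

Section II states the model and Section III the method. Section IV proves the bounds, and Section V concludes. The lemmas are proved in the appendices.

## II. Problem Model

As in [1], the data are divided into $M$ subsets, and the training loss is

$$F(\mathbf x)=\sum_{k=1}^M f_k(\mathbf x),\qquad \mathbf x\in\mathbb R^D.$$

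Each $f_k$ is continuously differentiable, and we take $M\ge N$. Each device stores at most $r\le M$ subsets, and $d=Nr/M\ge1$ is the *redundancy*. The allocation is fixed first, and the losses are worst case for that allocation.

In each iteration, the server broadcasts one model $\mathbf x$ together with any instructions. A set of $h=(1-\alpha)N$ honest devices is drawn uniformly, independently of the past. The *input* of an honest device is the tuple of gradients $\nabla f_k(\mathbf x)$ of its subsets. Devices learn about the losses only through their inputs. A message may have any length and may depend on all past inputs and instructions.

The attacker knows the losses. It may replace the inputs and messages of the currently Byzantine devices. Our upper bound allows arbitrary messages. Our lower bounds only replace inputs, after which each device follows the protocol.

A *local computation* is an evaluation of $\nabla f_k(\mathbf x)$ by the server, for one $k$ and one $\mathbf x$ of its choice.

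**Definition 1.** A possibly randomized method has *cost* $Q$ if the following hold.

- It makes at most $Q$ local computations.
- It stops within some finite number $T$ of iterations.
- It outputs $\hat{\mathbf x}$ with $\|\nabla F(\hat{\mathbf x})\|\le\varepsilon$ with probability at least $2/3$, for every attack and all losses satisfying Assumptions 1–3 below.

The least cost over all allocations and methods is denoted by $Q^*$.

Throughout, $\ell=\lfloor 1/(1-\alpha)\rfloor$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $\alpha$.

## III. The Proposed Method: Covering-Based List Recovery

Before training, the subsets are arranged into *parts*, and the parts into *groups*. Each group gets its own devices. The allocation has the following covering property:

$$\text{any $\ell$ parts of a group are stored together on some device.}\tag{1}$$

If $\ell=1$ or $d<8\ell$, form $\lceil N/d\rceil$ parts of at most $r$ subsets. Each part is a group and is stored on one device.

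Otherwise $r\ge d\ge8\ell$. Form $P=\lceil M/\lfloor r/\ell\rfloor\rceil\le4\ell N/d$ parts of at most $\lfloor r/\ell\rfloor$ subsets. Put

$$q=\min\left\{P,\ \left\lfloor (d/(8\ell))^{1/(\ell-1)}\right\rfloor\right\},$$

and form $\lceil P/q\rceil$ groups of at most $q$ parts. Give each $\ell$-tuple of parts of a group to a separate device. This uses at most $2Pq^{\ell-1}\le N$ devices.

For $\ell\ge2$ we have $(8\ell)^{1/(\ell-1)}\le16$. In both cases, the number of groups therefore satisfies

$$\Gamma\le1+\frac{256\,\ell N}{d^{\ell/(\ell-1)}}.\tag{2}$$

To *poll* the devices, the server repeats one request at one model for $R$ iterations. The *list* of a device contains the answers that it gave more than $R/(\ell+1)$ times. A list has at most $\ell$ entries.

Each request asks for one value per stored part, or one value per stored subset. A *candidate* for a group is an assignment of all these values whose restriction to each device of the group is on that device's list.

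**Algorithm 1.** Start at $\mathbf x=\mathbf 0$ and repeat the following at most $\lfloor2K\rfloor+1$ times. Abort if a step cannot be carried out.

1. Poll for the sum of $\nabla f_k(\mathbf x)$ over each stored part. Each candidate gives a possible value of its group's gradient.
2. Choose $\mathbf z$ so that distinct possible values for the same group have distinct inner products with $\mathbf z$. Poll for the scalars $\langle\mathbf z,\nabla f_k(\mathbf x)\rangle$.
3. While a group has two scalar candidates, compute $\nabla f_k(\mathbf x)$ for a $k$ on which they differ. Discard the candidates that this contradicts.
4. In each group, the sum of the remaining scalars selects one value from Step 1. Add the selected values to obtain $\mathbf g$.
5. If $\|\mathbf g\|\le\varepsilon$, output $\mathbf x$. Otherwise replace $\mathbf x$ by $\mathbf x-\mathbf g/L$.

A device needs no memory. In each iteration it sends at most $\ell$ vectors or $r$ scalars.

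## IV. Performance Analysis

We use the assumptions of [1].

**Assumption 1.** $F$ is $L$-smooth, that is, $\nabla F$ is $L$-Lipschitz.

**Assumption 2.** $\|\nabla f_k(\mathbf x)-\nabla F(\mathbf x)/M\|\le\beta$ for all $k$ and $\mathbf x$.

**Assumption 3.** $F(\mathbf 0)-\inf F\le\Delta$.

Four lemmas prepare the theorems. Lemmas 1–3 are proved in Appendix A and Lemma 4 in Appendix B.

**Lemma 1.** Under (1), each poll leaves at most $\ell$ candidates per group. They can be found in polynomial time.

In the next two lemmas, $m\ge2$ is an integer with $\gamma=1-m(1-\alpha)>0$.

**Lemma 2.** Let $u=N/d^{m/(m-1)}$. Every allocation admits a set $A$ of $\lfloor\gamma u/8\rfloor$ subsets such that each device stores at most $m-1$ members of $A$, and at most $\gamma N$ devices store any member.

**Lemma 3.** The following attacks are possible in any iteration.

(a) Suppose each of at most $\gamma N$ devices has a sequence of $m$ possible inputs, repetitions allowed, that contains its true input. The attacker can make their inputs independent uniform draws from these sequences, leaving all other inputs unchanged.

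(b) Suppose the whole tuple $(\nabla f_k(\mathbf x))_{k\le M}$ is one of $m$ given tuples. The attacker can make the joint distribution of all inputs independent of which tuple is true.

**Lemma 4.** There are absolute constants $K_0,c>0$ with the following property. If $K\ge K_0$ and $D\ge K^2$, there exist $n\ge\max\{cK,6\}$ and functions $F_\sigma=G+U_\sigma$, $\sigma\in\{0,1\}^n$, satisfying (a)–(d). Here $\beta_0=\varepsilon K^{1/12}/2$.

(a) Each $F_\sigma$ satisfies Assumptions 1 and 3, and $\|\nabla U_\sigma\|\le\beta_0$.

(b) No point is $\varepsilon$-stationary for two different $F_\sigma$.

(c) At every $\mathbf x$, $\nabla U_\sigma(\mathbf x)$ takes at most three values as $\sigma$ varies.

(d) There are functions called *pieces*, each with one of five colors and each attached to a binary word, such that:

- $U_\sigma$ is the sum of the pieces attached to the prefixes of $\sigma$.
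- At every $\mathbf x$, at most one piece of each color has nonzero gradient.
- For every $\mathbf x$, color and length $j$, at most one word of length $j$ has a piece of that color with nonzero value or gradient at $\mathbf x$.
- If $V$ is any sum of distinct pieces of one color, then $\|\nabla V\|\le\beta_0$ and $G/M+V$ is $L$-smooth.

**Theorem 1 (Cost of the proposed method).** Let $\alpha<1$, $\eta=1-\alpha-1/(\ell+1)>0$ and $R=\lceil\ln(6N(2K+1))/(2\eta^2)\rceil$. Under Assumptions 1 and 3, Algorithm 1 outputs an $\varepsilon$-stationary point with probability at least $2/3$. It uses at most $2R(2K+1)$ iterations and $(\ell-1)\Gamma(2K+1)$ local computations.

*Proof.* Each device is honest with probability $1-\alpha$, independently across iterations. By Hoeffding's inequality, its true answer is missing from its list with probability at most $e^{-2R\eta^2}$. There are at most $2N(2K+1)$ lists. Hence all lists contain the true answers with probability at least $2/3$.

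On this event, the true assignment is always a candidate and is never discarded, so $\mathbf g=\nabla F(\mathbf x)$. Each update then lowers $F$ by more than $\varepsilon^2/(2L)$, so at most $2K$ updates occur.

Each local computation discards a candidate. By Lemma 1, a group needs at most $\ell-1$ computations per gradient. ∎

**Remark 1.** For $\alpha<1/2$ the cost is zero, even at $d=1$. For a concrete case beyond $1/2$, take $N=100$ and $M=1000$, as in the regression task of [1]. Use the 91 points of the projective plane of order 9 as parts, each with at most 11 subsets, and its 91 lines as devices. Then $r=110$, and (1) holds for $\ell=2$ with a single group. One local computation per gradient thus suffices for every $\alpha<2/3$. The same load $r=110$ is quoted in [1] as the requirement of exact gradient coding at $\alpha=0.1$.

For the lower bounds, we assume

$$K\ge K_0,\qquad D\ge K^2,\qquad \beta\ge\varepsilon K^{1/12}.\tag{3}$$

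The last condition is equivalent to $\varepsilon\le\beta^{6/5}(L\Delta)^{-1/10}$. It holds for every fixed $\beta>0$ once $\varepsilon$ is small.

**Theorem 2 (Optimal trade-off).** Let $\ell\ge2$ and $1-1/\ell<\alpha<1-1/(\ell+1)$, and assume (3). If $\ell=2$, assume also that $d^2\le(2\alpha-1)N/40$. Then

$$Q^*=\Theta\!\left(K\left(1+\frac{N}{d^{\ell/(\ell-1)}}\right)\right).$$

*Proof.* The upper bound follows from Theorem 1 and (2).

For the lower bound, fix an allocation and a method with $Q$ local computations and $T$ iterations. Put

$$\gamma=1-\ell(1-\alpha),\qquad u=N/d^{\ell/(\ell-1)},\qquad b=\lfloor\gamma u/24\rfloor .$$

Draw $\sigma$ uniformly. By Lemma 4(c), we can write

$$\nabla U_\sigma(\mathbf x)=\mathbf p_{\iota(\sigma,\mathbf x)}(\mathbf x),\qquad \iota(\sigma,\mathbf x)\in\{1,2,3\},$$

where $\mathbf p_1,\mathbf p_2,\mathbf p_3$ do not depend on $\sigma$.

Consider any procedure that learns about $\sigma$ only by asking for values $\iota(\sigma,\mathbf x)$. With its other randomness fixed, it is a ternary decision tree. By Lemma 4(b), each leaf succeeds for at most one $\sigma$. Therefore

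$$\Pr[\text{success with at most $m$ questions}]\le3^m2^{-n}.\tag{4}$$

Suppose first that $b=0$. Then $\ell\ge3$ and $u=O(1)$. Take $f_k=F_\sigma/M$ and use Lemma 3(b) with three tuples. The inputs reveal nothing about $\sigma$, and each local computation is one question. By (4), $Q\ge n/2$, which proves this case.

Now let $b\ge1$. We show that $Q>bn/100$, which is $\Omega(K(1+u))$. Suppose instead that $Q\le bn/100$. By Lemma 2 with $m=\ell$, there is a set $A$ of $3b$ subsets with the two stated properties. We first analyze an ideal experiment and then realize it with actual losses.

*Step 1: the ideal experiment.* Call a point *visited* once it has been broadcast or used in a local computation. Each newly visited point $\mathbf x$ receives an independent uniform *carrier* $k^*(\mathbf x)\in A$. The gradient of subset $k$ at that point is declared to be

$$\nabla G(\mathbf x)/M+\mathbb 1[k=k^*(\mathbf x)]\,\nabla U_\sigma(\mathbf x).\tag{5}$$

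For each visited point, the attacker arranges $A$ in a $3\times b$ table. The table is uniformly random subject to the carrier lying in row $\iota(\sigma,\mathbf x)$. Since the carrier is uniform, the table and the carrier's column $J(\mathbf x)$ are uniform, independent of each other, and independent of $\sigma$.

Given the table, a device has the following possible inputs:

- all its gradients equal $\nabla G(\mathbf x)/M$;
- exactly one of its subsets in $A$ has the additional term $\mathbf p_i(\mathbf x)$, where $i$ is the row of that subset.

There are at most $\ell$ possibilities, and they include the true input. Devices storing no member of $A$ have only one. The attacker applies Lemma 3(a). Given the tables, the inputs then carry no information about $\sigma$ or the columns $J(\mathbf x)$.

*Step 2: failure in the ideal experiment.* Give the server all tables. When it evaluates a subset of $A$ at $\mathbf x$, tell it whether that subset lies in column $J(\mathbf x)$. If it does, also reveal $\iota(\sigma,\mathbf x)$ and call $\mathbf x$ *opened*. This information determines the answer (5).

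At an unopened point, $J(\mathbf x)$ is uniform over the untested columns. While fewer than $b/2$ columns have been tested there, a test succeeds with probability at most $2/b$. At most $2Q/b$ points receive $b/2$ or more tests. So the expected number of opened points is at most $4Q/b\le n/25$.

By Markov's inequality and (4), the method succeeds with probability at most

$$\frac4{25}+3^{n/4}2^{-n}<0.3.$$

*Step 3: realization.* Put $a=3b$, identify $A$ with $\{0,\dots,a-1\}$, and let $\delta,\lambda,\mu>0$ be small.

Mollify the 1-periodic indicator of $[0,1/a)$ to obtain a smooth $w\ge0$ with

$$\sum_{k\in A}w(\xi-k/a)=1,\qquad w=1\ \text{ on }[\delta/a,(1-\delta)/a].$$

Let $\psi$ be the periodic antiderivative of $w-1/a$ for which $\sum_{k\in A}\psi(\xi-k/a)=0$.

Tile $\mathbb R^D$ by a uniformly shifted grid of cubes of side $\lambda$. Give each cube an independent uniform phase in $[0,1)$, and let $\omega(\mathbf x)$ be the phase of the cube containing $\mathbf x$. Let $\zeta:\mathbb R^D\to[0,1]$ be smooth and grid-periodic. Require that it vanish near the faces and equal 1 on an open set occupying at least a fraction $1-\delta$ of each cube.

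Write $\xi(\mathbf x)=U_\sigma(\mathbf x)/\mu+\omega(\mathbf x)$. Set $f_k=G/M$ for $k\notin A$, and

$$f_k=\frac GM+\frac{U_\sigma}{a}+\mu\,\zeta\,\psi(\xi-k/a)\qquad(k\in A).$$

These functions are continuously differentiable and sum to $F_\sigma$. For $k\in A$,

$$\nabla f_k=\frac{\nabla G}{M}+\left(\frac{1-\zeta}{a}+\zeta\,w(\xi-k/a)\right)\nabla U_\sigma+\mu\,\psi(\xi-k/a)\nabla\zeta .$$

The bracket lies in $[0,1]$. Hence the heterogeneity is at most $\beta_0+\mu\sup|\psi|\sup\|\nabla\zeta\|$. For any $\delta$ and $\lambda$, this is at most $\beta$ when $\mu$ is small enough.

Suppose that $\zeta=1$ near $\mathbf x$ and that $a\xi(\mathbf x)$ is at distance at least $\delta$ from the integers. Then the gradients equal (5) exactly, with $k^*(\mathbf x)=\lfloor a\xi(\mathbf x)\rfloor\bmod a$. Moreover, as long as the visited points lie in distinct cubes, the values $\xi(\mathbf x)\bmod1$ are independent and uniform.

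We can therefore couple the real and ideal runs so that they agree unless one of the following occurs in the ideal run:

- two distinct visited points lie in the same cube;
- a visited point violates the condition on $\zeta$ or on $\xi$.

The ideal run does not depend on the grid and visits at most $T+Q$ points. The least distance between its distinct points is a positive random variable. So the first event has probability at most $0.05$ for small $\lambda$. The second has probability at most $3\delta(T+Q)\le0.05$ for small $\delta$.

The real run thus succeeds with probability below $0.4$, averaged over $\sigma$, the grid and the phases. Some fixed instance then contradicts Definition 1. ∎

**Remark 2.** The choice of allocation matters. Under the fractional repetition of [8], [9], there are $N/d$ classes of devices with identical data. Take one subset from each of $\lfloor\gamma N/d\rfloor$ classes as the set $A$. The same proof gives cost $\Omega(KN/d)$ whenever $d\le\gamma N/3$. For $d\le N^{1-1/\ell}$, the covering design gains a factor of order $d^{1/(\ell-1)}$ over this.

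Theorem 2 uses rapidly oscillating subset losses, which Assumptions 1–3 permit. For $\ell=2$, they are not needed.

**Theorem 3 (Smooth subset losses).** Let $\alpha>1/2$ and $d^2\le(2\alpha-1)N/40$, and assume (3). Every method has cost $\Omega(KN/d^2)$, even if each $f_k$ is $L$-smooth and a local computation also returns $f_k(\mathbf x)$.

*Proof.* Put $b=\lfloor(2\alpha-1)N/(40d^2)\rfloor\ge1$. Take $5b$ subsets from Lemma 2 with $m=2$. Arrange them in a fixed $5\times b$ table with one row per color.

The *secret* consists of independent uniform pairs $(\sigma_j,J_j)\in\{0,1\}\times\{1,\dots,b\}$, $j=1,\dots,n$. Put $J_0=1$. Assign each piece attached to the length-$j$ prefix of $\sigma$ to the subset in its color's row and in column $J_j$. Let $f_k$ be $G/M$ plus the pieces assigned to $k$. By Lemma 4, these losses are $L$-smooth, sum to $F_\sigma$, and have heterogeneity at most $2\beta_0\le\beta$.

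Each device stores at most one subset of the table. By Lemma 4(d), it has at most two possible inputs, and these depend only on $\mathbf x$. Lemma 3(a) therefore makes the inputs uninformative. We may regard the server as a deterministic strategy that uses only local computations.

Consider a computation at $\mathbf x$ for a subset in the table. For each length $j$, Lemma 4(d) singles out at most one word for that subset's color. Say that the computation *hits* length $j$ if this word is a prefix of $\sigma$ and the subset lies in column $J_j$. After each computation, reveal the secret up to the largest length hit so far. The revealed pairs determine the answer.

Let $W(m,q)$ be the best success probability with $m$ unrevealed uniform pairs and $q$ computations left. Until a new length is hit, the computations are predetermined. If no new length is hit, the output is predetermined and succeeds with probability at most $2^{-m}$.

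Otherwise, suppose the first new hit occurs at computation $s$ and reveals $i$ pairs. This prescribes $i$ bits and one column, which has probability at most $2^{-i}/b$. For each value of the revealed pairs, the continuation is a deterministic strategy. Dropping the conditions that earlier misses impose on the remaining pairs only enlarges the success event. Hence

$$W(m,q)\le2^{-m}+\sum_{s=1}^q\sum_{i=1}^m\frac{2^{-i}}{b}\,W(m-i,q-s).$$

Since $\sum_{i\ge1}(2/3)^i=2$, induction on $q$ gives

$$W(m,q)\le(3/4)^m(1+2/b)^q .$$

Thus $W(n,Q)\ge2/3$ and $n\ge6$ force $Q\ge bn/10$. ∎

## V. Conclusions

In the model of [1], the solution error can be removed for every Byzantine fraction. With an honest majority, the server needs no local computations. With a Byzantine majority, its cost per gradient step falls with redundancy as $N/d^{\ell/(\ell-1)}$, and this cost cannot be amortized over the training.

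Our lower bounds do not settle the boundary values $\alpha=1-1/\ell$, or $\ell=2$ with $d$ above a constant multiple of $\sqrt N$. For $\ell\ge3$, the optimal exponent also remains open when every subset loss is $L$-smooth or the server can evaluate losses.

## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1.* Suppose there are $\ell+1$ candidates. While two of them agree on all coordinates chosen so far, choose a coordinate on which they differ. Each choice increases the number of distinct restrictions, so at most $\ell$ coordinates distinguish all the candidates. By (1), one device reports all these coordinates. Its list would then have $\ell+1$ entries, which is impossible.

The same bound holds for partial assignments on any set of coordinates. So the candidates can be built one coordinate at a time, keeping at most $\ell$ partial assignments and trying at most $\ell$ values for each new coordinate. ∎

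*Proof of Lemma 2.* At least $M/2$ subsets are stored on at most $2d$ devices each. Select each of them independently with probability $p=u/(2M)$. The expected number selected is at least $u/4$.

Call a device together with $m$ selected subsets that it stores a *conflict*. The expected number of conflicts is at most

$$\frac{N(rp)^m}{m!}=\frac{u}{2^m\,m!}\le\frac u8 .$$

Delete one subset from every conflict. For some outcome, at least $u/8$ subsets remain. Keep $\lfloor\gamma u/8\rfloor$ of them. Since $ud\le N$, they occupy at most $2d\gamma u/8\le\gamma N$ devices. ∎

*Proof of Lemma 3.* (a) Process the devices in a fixed order. Given the identities of the earlier ones, the next is honest with probability $p\le h/(N-\gamma N)=1/m$. If it is Byzantine, give it the true entry with probability $(1/m-p)/(1-p)$, and each other entry with probability $1/(m(1-p))$. Every entry then has conditional probability $1/m$.

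(b) Give the true tuple to the honest set. Give the other $m-1$ tuples to uniformly random disjoint sets of $h$ Byzantine devices, which is possible because $mh\le N$. Give zero inputs to the remaining devices. Whichever tuple is true, the $m$ sets form a uniformly random sequence of disjoint $h$-sets. ∎

## Appendix B: Proof of Lemma 4

Write $\mathbf x=(\tau,\mathbf y)$ and regard $\tau$ as time. The function will rise with $\tau$ except in a valley, where it falls. The valley forks $n$ times, as directed by $\sigma$.

A single valley would become deep, and hence wide, so its forks would be slow. We instead place it inside nested flat pits. Every fork then occurs at constant relative depth and constant width. Below, $C$ denotes absolute constants.

### 1) Construction

Put $B=2048$, $\rho_i=B^i$, $n_i=(2B)^i$ and $n=n_I$ with $I\ge1$. Thus $2^I=n^{1/12}$.

Let $\mathbf y\in\mathbb R^1\oplus\dots\oplus\mathbb R^n$. For the words $v$ of length $j$, choose vectors $\mathbf e_v$ in the unit ball of the summand $\mathbb R^j$, at mutual distance at least $1/2$. They exist because, by comparing volumes, a maximal such set has at least $2^j$ points.

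Let $S(\xi)=3\xi^2-2\xi^3$ on $[0,1]$, with $S=0$ to the left and $S=1$ to the right. Then $S'\ge S$ wherever $S\le3/4$. Define

$$\chi_{\mathbf c,\rho}(\mathbf y)=S\!\left(\frac{2\|\mathbf y-\mathbf c\|}{\rho}-1\right),\qquad g(\tau)=\int_{-\infty}^\tau S(\xi+1)\,d\xi .$$

The function $\chi_{\mathbf c,\rho}$ equals 1 outside the open ball of radius $\rho$ about $\mathbf c$. It vanishes on the *core* of this ball, meaning the concentric ball of half the radius.

Put

$$H^0(\tau,\mathbf y)=n+2g(\tau)+\frac{n}{\rho_{I+1}^2}\left(\|\mathbf y\|-\frac{\rho_{I+1}}4\right)_+^2 .$$

The function $H$ is $H^0$ plus the pit terms introduced below.

We now schedule a *live ball* with center $\mathbf c(\tau)$ and radius $\rho(\tau)$. In a *stage* $[\tau_1,\tau_1+\lambda]$, at most one parameter changes, following the profile $S((\tau-\tau_1)/\lambda)$. The *current word* $v$ is the prefix of $\sigma$ read so far.

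A level-0 block has two stages of length 1. The first is a *pause*. In the second, the *fork*, the next bit is appended to $v$ and the center moves by $4\mathbf e_v$.

A level-$i$ block, $i\ge1$, starts at a time $\tau_0$ with center $\mathbf c_0$ and radius $\rho_i$. Put $h_0=H(\tau_0,\mathbf c_0)$. The block proceeds as follows, and each of its five own stages has length $\rho_i$.

1. *Dig.* Add the pit term $-a(\tau)(1-\chi_{\mathbf c_0,\rho_i/2})$ to $H$, raising $a$ from $0$ to $h_0-n_{i-1}$. This pit is attached to the current word.
2. *Narrow* the live radius to $\rho_{i-1}$.
3. Run $2B$ blocks of level $i-1$.
4. *Fill* the pit by returning $a$ to $0$.
5. *Move* the center by $4\rho_i\mathbf e_v$, where $v$ is the current word.
6. *Widen* the live radius to $\rho_i$.

A level-$i$ block reads $n_i$ bits. Its duration satisfies $T_0=2$ and $T_i=2BT_{i-1}+5\rho_i$, so $T_i\le7n_i$.

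For $\tau\le0$, let $\mathbf c=\mathbf 0$ and $\rho=\rho_{I+1}$. An opening stage of length $\rho_{I+1}$, counted as level $I+1$, narrows the radius to $\rho_I$. One level-$I$ block follows and ends at a time $\tau_*\le Cn$. After that, the live ball is fixed.

With $\chi=\chi_{\mathbf c(\tau),\rho(\tau)}(\mathbf y)$ and $E(\tau)=2g(\tau-\tau_*-1)$, define

$$F_\sigma=-\tau+\chi H+(1-\chi)E,\qquad G=-\tau+H^0 .$$

Then $U_\sigma=F_\sigma-G$ is the sum of the pit terms and the *live term*

$$\Lambda_\sigma=-(1-\chi)(H-E).$$

### 2) Geometry

*Nesting.* During a level-$i$ block, $\|\mathbf c-\mathbf c_0\|\le5\rho_i$. This is clear for $i=0$. For $i\ge1$, the sub-blocks move the center in mutually orthogonal subspaces. By induction, together they displace it by at most $5\sqrt{2B}\,\rho_{i-1}=320\rho_{i-1}$. The Move stage adds at most $4\rho_i$, which proves the claim.

In Steps 3 and 4, the live ball and all lower-level pits therefore lie within $321\rho_{i-1}<\rho_i/4$ of $\mathbf c_0$. They are thus inside the core of the level-$i$ pit. Similarly, the quadratic term of $H^0$ vanishes on all balls of the level-$I$ block.

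*Heights.* By nesting, on the live ball during the own stages of a level-$i$ block, $i\ge1$,

$$H=h_0+2(\tau-\tau_0)-a(\tau)(1-\chi_{\mathbf c_0,\rho_i/2}).$$

The same formula holds in the block's pit outside its lower-level pits.

For $i<I$, it follows that $h_0$ equals $n_i$ plus twice the time since the parent block began. For $i=I$, we have $h_0=n+1+2\rho_{I+1}$. So $n_i\le h_0\le Cn_i$, and $h_0$ does not depend on $\sigma$.

Consequently $H>0$ everywhere. On the live ball in a stage of level $i$,

$$n_i/C\le H\le Cn_i,\qquad\|\nabla H\|\le Cn_i/\rho_i,\qquad\rho_i/B\le\rho\le\rho_i .\tag{6}$$

*Separation.* Write $\sigma|j$ for the prefix of length $j$. The center is $\sum_j\lambda_j(\tau)\mathbf e_{\sigma|j}$, where each $\lambda_j$ is nondecreasing and independent of $\sigma$. Different prefixes of length $j$ therefore give centers at distance at least $\lambda_j/2$.

When a level-$i$ block ends with a word of length $j$, we have $\lambda_j\ge4\rho_i$. The next level-$i$ block starts with that word, and all blocks starting with the same word have the same starting center. Inspecting the stages also shows that, outside forks, $\rho\le\lambda_j/4$ for the current length $j\ge1$. This gives two facts.

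- **(S1)** Pits attached to different words of equal length are disjoint.
- **(S2)** At a given time, live balls for different current words are disjoint, except that two sibling words may have overlapping balls during a fork.

By (S1), a point lies in at most one pit of each level at a given time, even when all $\sigma$ are considered. By nesting, it lies in the core of each of these pits except possibly the lowest, and the amplitudes of the higher pits are constant at that time. Hence:

- **(S3)** Over all $\sigma$, at most one pit term has nonzero gradient at any point. During a fork, none does at a point lying in a live ball.

### 3) Regularity

All the functions above are continuously differentiable with locally Lipschitz gradients. It therefore suffices to bound second derivatives almost everywhere. Those of $G$ are at most $C$.

A level-$i$ pit term has gradient at most $Cn_i/\rho_i=C2^i$ and second derivatives at most $Cn_i/\rho_i^2\le C$.

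In a level-$i$ stage, the first and second derivatives of $\chi$ are at most $C/\rho_i$ and $C/\rho_i^2$. By (6) and the product rule, $\Lambda_\sigma$ obeys the same bounds as a level-$i$ pit term. For $\tau\le0$ and $\tau\ge\tau_*$, the live ball is fixed and has radius at least $\rho_I$. On it, $|H-E|\le Cn$ and $\|\nabla(H-E)\|\le C2^I$, so the bounds hold with $i=I$.

By (S3), $F_\sigma$ is $C$-smooth and $\|\nabla U_\sigma\|\le Cn^{1/12}$.

Next, $F_\sigma(\mathbf 0)=0$. For $\tau\le\tau_*$, we have $E=0$ and $H>0$, so $F_\sigma\ge-\tau_*$. For $\tau\ge\tau_*$, we have $H=H^0\ge E$, so $F_\sigma\ge-\tau+E\ge-\tau_*-1$. The initial gap is thus at most $Cn$.

### 4) Stationary points

We show that $\|\nabla F_\sigma\|\ge1/C$ outside the set

$$Z_\sigma=\{\tau>\tau_*,\ \|\mathbf y-\mathbf c(\tau_*)\|<\rho_I\}.$$

These sets are pairwise disjoint by (S2).

*Case $\tau>\tau_*$.* Outside $Z_\sigma$, we have $\partial_\tau F_\sigma=1$.

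*Case $\tau\le0$.* If $\chi\le1/4$, then $\partial_\tau F_\sigma=-1+2\chi g'\le-1/2$. Otherwise $\|\mathbf y\|>\rho_{I+1}/2$, and the radial derivative is at least $n/(8\rho_{I+1})\ge1/(8B)$.

*Case $0\le\tau\le\tau_*$.* Consider a stage of level $i$. Wherever $\nabla_{\mathbf y}\chi\ne0$, the vector $\nabla_{\mathbf y}H$ is a nonnegative multiple of $\mathbf y-\mathbf c$. Indeed, it is zero there except in the Narrow and opening stages, where the pit or the quadratic term is concentric with the live ball. Hence

$$\|\nabla_{\mathbf y}F_\sigma\|\ge H\|\nabla_{\mathbf y}\chi\|.\tag{7}$$

Since $\|\mathbf c'\|\le6$ and $|\rho'|\le3/2$, we also have $|\partial_\tau\chi|\le8\|\nabla_{\mathbf y}\chi\|$.

Suppose $\|\nabla F_\sigma\|\le1/18$. From $\partial_\tau F_\sigma=-1+\chi\,\partial_\tau H+H\,\partial_\tau\chi$ and (7),

$$\tfrac12\le\chi\,\partial_\tau H\le\tfrac32 .$$

Wherever $\chi>0$, we have $\partial_\tau H\ge2$, because digging happens only in the core of the live ball. Thus $0<\chi\le3/4$, and the point lies in the live ball.

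By (6), $\chi\ge\rho_i/(Cn_i)$. The inequality $S'\ge S$ gives $\|\nabla_{\mathbf y}\chi\|\ge2\chi/\rho_i$. Together with (6) and (7), this yields $\|\nabla F_\sigma\|\ge1/C$.

### 5) Three values and five colors

Fix $\mathbf x$. The live term depends on $\sigma$ only through the current word. By (S2) and (S3), at most two terms over all $\sigma$ have nonzero gradient at $\mathbf x$. If there are two, they are a pit term and a live term, or two sibling live terms.

So $\nabla U_\sigma(\mathbf x)$ is determined by whether each of two fixed words is a prefix of $\sigma$. These two events are nested or disjoint. There are therefore at most three cases, which proves (c).

For (d), let the pit terms be the pieces of the first color. Their required properties follow from (S1), (S3) and Part 3.

Choose a partition of unity $\theta_1(\tau),\dots,\theta_n(\tau)$ that passes from $\theta_{j-1}$ to $\theta_j$, with profile $S$, during the pause before fork $j$, for $2\le j\le n$. The function $\theta_j\Lambda_\sigma$ depends only on $\sigma|j$. Make it a piece attached to that word, with color $(j\bmod2,\sigma_j)$.

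Two pieces of the same color with different $j$ occupy disjoint time intervals. Two with the same $j$ have different prefixes of length $j-1$, so their balls are disjoint by (S2). Finally, $\theta_j$ varies only during pauses, where $\Lambda_\sigma$ and its derivatives are at most $C$. The bounds of Part 3 therefore hold for every sum of distinct pieces of one color.

### 6) Scaling

Choose absolute constants $C_0$ and $c_0$ so that all the smoothness constants above are at most $C_0$, the gap is at most $C_0n$, and $\|\nabla F_\sigma\|>c_0$ outside $Z_\sigma$. Replace every function $\Phi$ by

$$\mathbf x\mapsto\frac{C_0\varepsilon^2}{c_0^2L}\,\Phi\!\left(\frac{c_0L}{C_0\varepsilon}\,\mathbf x\right).$$

The smoothness constants become at most $L$, and gradients are multiplied by $\varepsilon/c_0$, which proves (b). The gap becomes at most $(C_0/c_0)^2n\varepsilon^2/L$.

Take $n$ to be the largest power of $2B$ not exceeding a sufficiently small absolute multiple of $K$. Then the gap is at most $\Delta$, and the gradient bounds in (a) and (d) are at most $\beta_0$. The dimension is $1+n(n+1)/2\le K^2$, and any further coordinates are ignored. ∎
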